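# WELL-CONDITIONED SHARP MINIMA OF CONVEX COMPOSITE FUNCTIONS AND SUPEREFFICIENT SUBSPACES IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a finite convex function $g$ with a sharp minimum on a space of large dimension $m$, we ask how well conditioned the corresponding sharp minimum of $g\circ f$ can be if $f$ has $n$ variables. This amounts to finding the most symmetric $n$-dimensional projection of a convex body. For $n\le m/(\log m)^C$, we show that the condition number $\max\{1,(n^3/m)^{1/8},n/\sqrt m\}$ can always be reached up to a power of $\log m$. Within that range, this is the optimal worst-case order, up to such a power, if $n\le m^{1/3}$ or $n\ge m^{3/5}$. The exact order in between remains open, but we prove that a power of $m$ can be unavoidable already for $n\ge m^{4/9+\varepsilon}$. Corresponding bounds follow for the trade-off constants of superefficient points.

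**Keywords.** Convex composite function; Sharp minimum; Superefficiency; Asymmetric norm; Symmetric projection.

**2020 Mathematics Subject Classification.** 49J52, 90C29, 52A23, 46B07.

## 1. INTRODUCTION

A sharp minimum is most useful when the function grows at comparable rates in all directions. Hamann [8] characterized sharp minima of convex composite functions $g\circ f$ and derived efficiency conditions for the problem

$$\min_K f(w),\quad w\in A\subseteq X, \tag{1.1}$$

where $K$ is an ordering cone in $Y$. His starting point is the case of a norm $g$, where an injective derivative suffices. General convex functions, and distances to cones in particular, lack the symmetry of a norm. We ask for how many variables the minimality conditions can be met with good constants when $g$ or $K$ is prescribed and $\dim Y=m$.

The answer is governed by the number $\kappa(n,m)$ defined below. The Alon–Milman theorem [1] (see [12] for non-symmetric bodies) shows that it is bounded for $n\le\exp(c\sqrt{\log m})$. Comparison with Euclidean balls, as in [7], cannot give less than $\sqrt n$ up to logarithms. In the other direction, Gluskin, Litvak and Tomczak-Jaegermann [6] constructed a convex body without nearly symmetric projections of rank much larger than $\sqrt{m\log m}$. Their example gives a lower bound of order $n/\sqrt m$, up to logarithms.

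We obtain a polylogarithmic upper bound for all $n\le m^{1/3}$. We also show that the bound of [6] is sharp up to logarithms for $m^{3/5}\le n\le m/(\log m)^C$, but that its threshold $\sqrt m$ is not the true one.

Throughout, all spaces are real and finite-dimensional, $m$ is sufficiently large, and $L:=\log m$. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le L^Cb$. If $\lesssim$ occurs in a hypothesis, the constants in the conclusion may depend on it. We write $|\cdot|$ for Euclidean norms and cardinalities, $1_F$ for indicator vectors, $\epsilon_i$ for independent random signs and $G_H$ for a standard Gaussian vector in $H$. Products of vectors are taken coordinatewise. An *asymmetric norm* is a sublinear function $p\ge0$ with $p(y)+p(-y)>0$ for $y\ne0$. We define

$$\operatorname{as}(p,E):=\sup\{p(y)/p(-y)\mid y\in E\setminus\{0\}\}\ \text{ for a subspace }E,$$

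$$\kappa_n(p):=\inf_{\dim E=n}\operatorname{as}(p,E),\qquad \kappa(n,m):=\sup\{\kappa_n(p)\mid p\text{ an asymmetric norm on }\mathbb R^m\},$$

$$d_S(y):=\inf\{\|s-y\|\mid s\in S\}.$$

Thus $\operatorname{as}(p,E)$ is the least $\kappa$ with $-\Phi\subseteq\kappa\Phi$, where $\Phi$ is the orthogonal projection of $\partial p(0)$ onto $E$.

## 2. SHARP MINIMA OF CONVEX COMPOSITE FUNCTIONS

**Definition 2.1.** Let $a\le b$ be the lower and the upper limit of $(h(v)-h(x))/\|v-x\|$ as $v\to x$. The function $h$ has a *sharp minimum* at $x$ if $a>0$. In that case $b/a$ is its *condition number*.

Let $g:Y\to\mathbb R$ be convex with a sharp minimum at $y$, and let $p:=g'_+(y,\cdot)$ be its directional derivative. If $f:X\to Y$ is differentiable at $x$ and $f(x)=y$, then

$$g(f(v))-g(f(x))=p(f'(x)(v-x))+o(\|v-x\|).$$

So the minimum of $g\circ f$ is sharp exactly if $f'(x)$ is injective (compare [8, Theorem 2.2]). Its condition number is then at least $\operatorname{as}(p,E)$, where $E=f'(x)X$. Equality holds if $f(v)=y+v$ and $X=E$ carries the norm

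$$\|v\|:=\max\{p(v),p(-v)\}. \tag{2.1}$$

Hence $\kappa_n(p)$ is the best condition number over all $n$-dimensional normed spaces $X$ and all such $f$.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. If $p$ is an asymmetric norm on $Y$ and $1\le n\le m/L^C$, then some $n$-dimensional subspace $E$ satisfies*

$$\operatorname{as}(p,E)\le L^C\varphi(n,m),\qquad \varphi(n,m):=\max\Big\{1,\Big(\frac{n^3}{m}\Big)^{1/8},\frac n{\sqrt m}\Big\}.$$

We use Chernoff's inequality, Gaussian concentration and the standard singular value bounds for Gaussian matrices [5]. We also need the following results.

- **(A)** (Dvoretzky–Rogers, see [15]) Let $|\cdot|$ be the norm of the maximal volume ellipsoid in the unit ball of an $m$-dimensional normed space. Then $\|\cdot\|\le|\cdot|$, and each $j$-dimensional subspace contains $y$ with $|y|=1$ and $\|y\|\ge\sqrt{j/m}$.
- **(B)** ([9] and the Paley–Zygmund inequality) The norm of $\sum\epsilon_iy_i$ is at least half its mean with probability at least $1/8$.
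- **(C)** ([14]) For $A\subseteq\{\pm1\}^M$, one has $\mathbb P(A)\,\mathbb P(\operatorname{dist}(\epsilon,\operatorname{conv}A)>4\sqrt t)\le e^{-t}$.
- **(D)** (see [13]) For each norm on $H=\mathbb R^h$ there is a positive definite $u$ with $\mathbb E\|uG_H\|=1$ and $\mathbb E\|u^{-1}G_H\|_*\le Ch\log(1+h)$.
- **(E)** A convex body $B\subseteq H=\mathbb R^d$ satisfies $\operatorname{vol}(B)^{1/d}\le\frac Cd\,\mathbb E\max_{z\in B}\langle z,G_H\rangle$ (Urysohn, see [13]). If its centroid is $0$, then $\operatorname{vol}B\le2^d\operatorname{vol}(B\cap-B)$ [11].
- **(F)** ([4, Lemma 1]) Let $A$ be a matrix with $d$ columns and let $\delta>0$. There is a diagonal matrix $W$ with entries in $[0,1]$, at most $d/\delta$ of its diagonal entries different from $1$, such that the orthogonal projection onto the range of $WA$ has all diagonal entries at most $\delta$.

Until Theorem 2.1 is proved, $Y$ carries the norm (2.1). By (A), we may identify a subspace of $Y$ with $\mathbb R^M$, $M=\lceil m/2\rceil$, so that $\|x\|\le|x|$ and $\|e_i\|\ge1/2$. The norm

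$$\nu(x):=\mathbb E\|\epsilon x\|$$

is nondecreasing in each $|x_i|$. For every $y\in\{-1,0,1\}^M$, fix a linear functional $\psi_y\le p$ on $\mathbb R^M$ with $\psi_y(y)=p(y)$. Note that $|\psi_y|\le1$.

The first lemma borrows the idea of sample compression [10].

**Lemma 2.1.** *Let $I$ contain each index independently with probability $q>0$. With probability at least $1-1/m$, the following holds.*

1.) *For each $y\in\{-1,0,1\}^M\setminus\{0\}$, one can delete at most $4L|\operatorname{supp}y|$ coordinates of $\psi_y1_I$ so that the rest has Euclidean norm at most $\sqrt{20qL}$.*

2.) *All $x$ supported in $I$ satisfy*

$$\|x\|\lesssim\nu(x)+\sqrt q\,|x|. \tag{2.2}$$

*Proof.* 1.) Order the coordinates of $\psi_y$ by decreasing modulus. The $i$-th modulus is at most $i^{-1/2}$. The probability that $I$ contains at least $j$ of the first $j/(10q)$ coordinates is at most $(e/10)^j$. Take a union bound over all $y$ and all $j>4L|\operatorname{supp}y|$. For these $j$, the $j$-th largest modulus within $I$ is then at most $\sqrt{10q/j}$, which gives the claim.

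2.) For $F\subseteq I$, let $P(F)$ be the maximum of $p$ on $[-1,1]^F$, attained at a sign vector $y$. If $|F|\le L^3$, then $P(F)\le2L^3\nu(1_F)$.

Otherwise, form $y'$ by keeping each coordinate of $y$ independently with probability $\theta=1/(16L)$. We have

$$\theta\psi_{y'}(y)\ge p(y')-p(y'-\theta y).$$

Jensen's inequality gives $\mathbb Ep(y')\ge\theta P(F)$, and symmetrization gives $\mathbb Ep(y'-\theta y)\le\nu(1_F)$. With probability at least $1-1/m$, we have $1\le|\operatorname{supp}y'|\le2\theta|F|$, so that 1.) deletes at most $|F|/2$ coordinates. In any case $\psi_{y'}(y)\le\sqrt m$. Hence

$$P(F)\le\max_{F'\subseteq F,\ |F'|\le|F|/2}P(F')+CL\nu(1_F)+\sqrt{20qL|F|}.$$

Iteration yields $P(F)\lesssim\nu(1_F)+\sqrt{q|F|}$. Now split $x$ into $O(L)$ dyadic levels. The entries below $\|x\|_\infty/m$ contribute at most $\|x\|_\infty\le2\nu(x)$. ☐

Blocks with random signs go back to Amir and Milman [2].

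**Lemma 2.2.** *Let $B_1,B_2,\dots$ be disjoint nonempty subsets of a set $I$ on which (2.2) holds, and put $Ub:=\sum_lb_l\,\epsilon1_{B_l}$. With probability at least $1-1/m$, the following holds for all $j$, all disjointly supported $a,b$ with at most $j$ nonzero entries in total, and all sign vectors $\sigma$:*

$$\|U(\sigma b)\|\lesssim\|Ub\|+D, \tag{2.3}$$

$$|p(Ua+Ub)-p(Ua-Ub)|\le\tfrac1{20}\|Ub\|+L^CD. \tag{2.4}$$

*Here $D=\|a\|_\infty+(P_j+\sqrt{qj})\|b\|_\infty$, and $P_j$ is the largest value of $P(F)$ for $F\subseteq\bigcup_{b_l\ne0}B_l$ with $|F|\le j$.*

*Proof.* Assume that $b\ne0$ and $\|a+b\|_\infty=1$. Rounding the entries towards zero to multiples of $m^{-2}$ causes an error that is absorbed by $D$. At most $m^{4j}$ pairs remain.

Fix one of them. Put $x=\sum b_l1_{B_l}$, $t=10jL$ and

$$\Delta:=\sup\{\|hx\|\mid\|h\|_\infty\le2,\ |h|\le4\sqrt t\}.$$

Split $h$ at a level $\delta$. Apply (2.2) to the small entries, and note that at most $16t/\delta^2$ entries are large. For $\delta=L^{-C}$, this gives

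$$\Delta\le\nu(x)/1000+L^CD.$$

Condition on the signs outside $\operatorname{supp}x$, and apply (C) to sublevel sets. Each of the convex functions $\|\epsilon x\|$ and $p(Ua\pm\epsilon x)$ lies within $\Delta$ of its median, except with probability $4e^{-t}$. By (B) and Markov's inequality, it follows that

$$\nu(x)/2-2\Delta\le\|Ub\|\le2\nu(x)+\Delta.$$

In particular, $\nu(x)\le3\|Ub\|+L^CD$. The value $\nu(x)$ does not depend on the signs of $b$, and the two functions $p(Ua\pm\epsilon x)$ have a common median. A union bound proves both claims. ☐

For a linear map $T$ from a Euclidean space into $Y$, put

$$w_d(T):=\inf\{\mathbb E\|TG_H\|\mid\operatorname{codim}H\le d\}.$$

Expected norms of centered Gaussian vectors increase with the covariance. Intersecting four subspaces and using the triangle inequality, we therefore get

$$\max_iw_{4d}(T_i)\le\max_{\pm,\pm}w_d(\pm T_1\pm T_2+T_3). \tag{2.5}$$

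**Lemma 2.3.** *Let $m^{1/4}\le k\le R\le m$, $0<\eta\le1/2$ and $\Lambda_0\ge0$. Let $y_1,\dots,y_R$ have norms in $[1/2,m]$, and put $\bar\nu(J):=\mathbb E\|\sum_{i\in J}\epsilon_iy_i\|$. Suppose that*

$$\Big\|\sum_{i\in J}\pm y_i\Big\|\lesssim\bar\nu(J)+\eta\sqrt{|J|}+\Lambda_0\quad\text{for all signs and all }|J|\le k.$$

*Then there are $\Lambda\ge1/2$ and disjoint index sets $D,S$ with $|D|<k$ and $k/(4L)\le|S|<2k$ such that:*

1.) *If $z$ vanishes on $D$ and has at most $kL^2$ nonzero entries, then*
$$\Big\|\sum z_iy_i\Big\|\lesssim(\Lambda+\Lambda_0)\|z\|_\infty+\eta|z|.$$

2.) *If $\Lambda\ge\Lambda_0$, then $Tz:=\sum_{i\in S}z_iy_i$ satisfies $w_d(T)\gtrsim\Lambda$ for some $d\gtrsim k$.*

*Proof.* Call $J$ large if $1\le|J|\le k$ and $\bar\nu(J)\ge\eta\sqrt{|J|}$. Singletons are large. Successively remove large sets that maximize $\bar\nu(J)/|J|^{1/L}$ among the remaining indices, until at least $k$ indices are removed.

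The maxima are nonincreasing and lie in $[1/2,m^2]$. So there is a run of consecutive sets, of total size at least $k/(4L)$, whose maxima lie in $[\Lambda/2,\Lambda]$, where $\Lambda$ is the first of them. Let $S$ be the union of this run and $D$ the union of the earlier sets.

1.) If $J\cap D=\emptyset$ and $|J|\le k$, then $\bar\nu(J)\le e\Lambda+\eta\sqrt{|J|}$. Split $z$ into pieces with at most $k$ entries and into dyadic levels down to $m^{-3}\|z\|_\infty$.

2.) Let $J$ belong to the run, and let $J'\subseteq J$ with $|J'|\le|J|/2$. Whether or not $J'$ is large, we have $\bar\nu(J')\le2^{-1/L}\bar\nu(J)$. Thus $\bar\nu(J\setminus J')\ge c\Lambda/L$.

Let $H=\ker A^\top\subseteq\mathbb R^S$ have codimension at most $d:=\lfloor\delta|S|/2\rfloor$. Take $W$ and the projection $\Pi$ from (F). Some set $J$ of the run has $W_{ii}=1$ on at least half of its elements. Let $G$ be standard Gaussian in $\mathbb R^J$. Then $\mathbb E\|TWG\|\ge c\Lambda/L$. By 1.),

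$$\mathbb E\|TW\Pi G\|\lesssim\Lambda\sqrt\delta+\eta\sqrt{\delta|J|}\lesssim\Lambda\sqrt\delta .$$

The vector $W(I-\Pi)G$ lies in $H$ and has covariance at most the identity. Choosing $\delta=L^{-C}$ gives $\mathbb E\|TG_H\|\gtrsim\Lambda$. ☐

The next lemma is a form of the classical volume ratio argument (see [13]).

**Lemma 2.4.** *Let $T:H\to Y$ satisfy $\|Tz\|\le m|z|$ and $w:=w_d(T)\ge1/m$. Suppose that $d\ge m^{1/4}$, $\dim H\le m$ and $\dim H\lesssim d$. Then $p(Tz)\gtrsim w|z|/\sqrt d$ on a subspace of dimension $\gtrsim d$.*

*Proof.* Put $\tilde p(z)=p(Tz)+m^{-3}|z|$ and apply (D) to its symmetrization. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $u$. The span of the eigenvectors with index at least $d$ shows that $\lambda_dw\le1$.

Let $H_0$ be the span of the first $d$ eigenvectors. Then $\mathbb E\|G_{H_0}\|_*\lesssim d/w$. By (E), the unit ball $B$ of the symmetrization in $H_0$ satisfies $\operatorname{vol}(B)^{1/d}\lesssim1/w$.

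Let $\phi$ be the Santaló point of $\partial(\tilde p|_{H_0})(0)$. The body $B':=\{z\in H_0\mid\tilde p(z)-\phi(z)\le1\}$ has centroid $0$, and $B'\cap-B'\subseteq2B$. So $\operatorname{vol}(B')^{1/d}\lesssim1/w$ by (E). Hence $\mathbb P(G_{H_0}\in\beta B')\le e^{-d}$ for some $\beta\gtrsim w$.

Let $\Gamma$ be a Gaussian matrix from $\mathbb R^{\lfloor d/(10L)\rfloor}$ into $H_0$. Take a union bound over an $m^{-4}$-net of the sphere. With positive probability,

$$(\tilde p-\phi)(\Gamma a)\ge\beta|a|/2\quad\text{and}\quad|\Gamma a|\le3\sqrt d\,|a|\quad\text{for all }a.$$

Intersect the range of $\Gamma$ with $\ker\phi$. The term $m^{-3}|z|$ is negligible. ☐

*Proof of Theorem 2.1.* Let $k\ge m^{1/3}$ be an integer and let $Q\ge8$ satisfy

$$L^{C_0}k^2/m\le Q^2\le k,\qquad k^3/m\le Q^8,$$

where $C_0$ is a large absolute constant. It suffices to find a subspace of dimension $\gtrsim k$ with asymmetry $\lesssim Q$. The theorem then follows with $k=\lceil L^C\max\{n,m^{1/3}\}\rceil$ and $Q=L^{C_0}\varphi(k,m)$.

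We shall construct numbers $w\ge1/2$ and $d\gtrsim k$, a map $T:\mathbb R^h\to Y$ with $h\le2k$ and $\|Tz\|\le m|z|$, and a subspace $H$ of codimension at most $d$, such that

$$w_{2d}(T)\gtrsim w,\qquad\|Tz\|\lesssim\mathcal E(z):=Q\big(p(Tz)+w|z|/\sqrt k\big)\quad\text{for }z\in H. \tag{2.6}$$

Lemma 2.4, applied to $T|_H$, then completes the proof.

*Step 1: the random choices.* Put

$$s=\lceil k/Q^2\rceil,\qquad R=\lceil kL^{C_1}\rceil,\qquad q=8Rs/m.$$

The constant $C_1$ is fixed in Step 3, and $C_0$ is taken much larger than $C_1$. Then $q$ is smaller than any prescribed power of $1/L$, and

$$qk\lesssim Q^6,\qquad qs\lesssim Q^4.$$

Choose $I$ as in Lemma 2.1, and form $I_1$ by keeping each of its points independently with probability $1/s$. With probability $1-o(1)$, the lemma applies to $I$ with $q$ and to $I_1$ with $q/s$, and $3Rs\le|I|\le9Rs$.

Successively remove $R$ subsets of size $s$ from $I$, each maximizing $\nu(1_B)$ among the remaining indices. There is a run of at least $R/L$ consecutive blocks $B_l$ with values in $[V/2,V]$, where $V\ge1/2$ is the first of these values. Let $I^*$ be $I$ without the earlier blocks. By (2.2), every $x$ with at most $4Ls$ nonzero entries satisfies

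$$\begin{aligned}\|x\|&\lesssim V\|x\|_\infty+\sqrt q\,|x| &&\text{if }\operatorname{supp}x\subseteq I^*,\\ \|x\|&\lesssim V\|x\|_\infty&&\text{if }\operatorname{supp}x\subseteq I^*\cap I_1.\end{aligned} \tag{2.7}$$

For each block of the run, put $u_l=\pm\epsilon1_{B_l}$, with the sign chosen so that $p(u_l)=\|u_l\|$. Let $\psi_l=\psi_{u_l}$. Lemma 2.1, (2.7) and the Hahn–Banach theorem give a decomposition

$$\psi_l1_{I^*}=\alpha_l+\beta_l,\qquad\|\alpha_l\|_1\lesssim V,\qquad|\beta_l|\lesssim\sqrt q .$$

It depends only on $I$ and the signs on $B_l$, and its constants do not depend on $C_0,C_1$. Call the block good if

$$\|u_l\|\ge V/4,\qquad\sum_{l'\ne l}\beta_l(u_{l'})^2\le100|\beta_l|^2,\qquad|\psi_l1_{I_1}|^2\le100/s.$$

By (B) and Markov's inequality, this has probability at least $1/10$. So with probability at least $1/20$, at least a twentieth of the blocks are good.

Similarly, choose $e_i'=\pm e_i$ with $p(e_i')\ge1/2$. By Markov's inequality, with probability at least $0.99$,

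$$\sum_{i\in I_1}|\psi_{e'_i}1_{I_1\setminus\{i\}}|^2\le100|I|/s^2\lesssim k/s. \tag{2.8}$$

Fix an outcome with all these properties for which Lemma 2.2 holds and $|I^*\cap I_1|\ge R$.

Put $k_1=\lfloor k/(8L)\rfloor$. Apply Lemma 2.3 to $(e_i)_{i\in I^*\cap I_1}$ with $k_1$, $\eta=1/(2\sqrt s)$ and $\Lambda_0=0$. Call the result $\Lambda_1,D_1,S_1,T_1$.

For any $z$, let $z^0$ consist of its $s$ entries of largest modulus. Then

$$\|z-z^0\|_\infty\le|z|/\sqrt s\le Q|z|/\sqrt k. \tag{2.9}$$

*Step 2: the case $\min\{V,\Lambda_1\}\le Q$.* Put $h=|S_1|$ and $w=\Lambda_1$. Choose $2h$ distinct vectors $v_l^\pm$ among the $e_i'$ with $i\in(I^*\cap I_1)\setminus(D_1\cup S_1)$. By (2.5), one of the maps

$$Tz=\pm T_1z+\sum_lz_l(v_l^+-v_l^-)$$

satisfies $w_{2d}(T)\gtrsim w$ for some $d\gtrsim k$.

Testing with the functionals of $v_l^\pm$ gives

$$|z_l|/2\le p(Tz)+|(M^+z)_l|+|(M^-z)_l|,$$

where $\|M^\pm\|_{HS}^2\lesssim k/s$ by (2.8). Let $H$ be the orthogonal complement of the first $\lfloor d/2\rfloor$ right singular vectors of both matrices. Each $z\in H$ can then be written as $z'+z''$ with

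$$\|z'\|_\infty\lesssim p(Tz),\qquad|z''|\lesssim|z|/\sqrt s.$$

By (2.7), (2.9) and Lemma 2.3,

$$\|Tz^0\|\lesssim\min\{V,\Lambda_1\}\|z'\|_\infty+|z''|,\qquad\|T(z-z^0)\|\lesssim w|z|/\sqrt s.$$

This proves (2.6).

*Step 3: the construction for $V,\Lambda_1>Q$.* Apply Lemma 2.3 to $(e_i)_{i\in I^*}$ with $k_1$, $\eta=\sqrt q$ and $\Lambda_0=0$. Call the result $\Lambda_2,D_2,S_2,T_2$.

Discard the blocks that are not good or that meet $D_2$. Among $4k$ of the remaining blocks, chosen at random, the mean of $\sum_{l\ne l'}|\alpha_l(u_{l'})|$ is at most $L^{C-C_1}kV$. Fix $C_1$ so that this is at most $kV/100$. We can then retain $2k$ blocks such that, within this family,

$$\sum_{l'\ne l}\big(|\alpha_l(u_{l'})|+|\alpha_{l'}(u_l)|\big)\le V/100\quad\text{for all }l. \tag{2.10}$$

Arrange them in pairs $u_l^\pm$, with functionals $\psi_l^\pm$ and parts $\alpha_l^\pm,\beta_l^\pm$. Put $y_l=u_l^+-u_l^-$. Since $V\ge8$ and $q$ is small, $\|y_l\|\ge\psi_l^+(y_l)\ge1/2$.

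On these blocks, $P_j\lesssim\Lambda_2+\sqrt{qj}$ for $j\le2k$. By (2.3), Lemma 2.3 therefore applies to $y_1,\dots,y_k$ with $\eta=\sqrt q$ and $\Lambda_0=\Lambda_2$. Call the result $\Lambda_3,S_3,T_3$, and put $h=|S_3|$. As $|S_1|,|S_2|\le h$, we may extend $T_1,T_2$ by zero to $\mathbb R^h$.

Put

$$w=\Lambda_1+\frac{\Lambda_2+\Lambda_3}Q,\qquad\theta=\frac VQ,\qquad\zeta=\frac1{\sqrt s}+\frac{\sqrt q}Q .$$

Then $w\ge Q$ and $\theta\ge1$. Also $\zeta\lesssim Q^2/\sqrt k$, so $\zeta|z|\lesssim\mathcal E(z)$.

Choose $d\gtrsim k$ such that the applicable bounds of Lemma 2.3, 2.) hold in codimension $8d$. The matrix with entries $\sum_\pm|\alpha_l^\pm(T_2e_{l'})|$ has row sums $\lesssim V$. After deleting at most $d/2$ columns, its column sums are $\lesssim V$ as well. Choose $\mu=L^{-C}$ so that $\mu$ times each of these sums is at most $V/100$. By (2.5), one of the maps

$$T=\pm T_1\pm\frac\mu QT_2+\frac1QT_3$$

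satisfies $w_{2d}(T)\gtrsim w$. (If $\Lambda_3<\Lambda_2$, no bound for $T_3$ is needed.)

Let $z$ vanish at the deleted columns. Testing with $\psi_l^\pm$ gives

$$\frac\theta4\Big(|z_l|-\sum_{l'}A_{ll'}|z_{l'}|\Big)\le p(Tz)+|(M^+z)_l|+|(M^-z)_l|.$$

Here $A\ge0$ collects the remaining $\alpha$-terms. By (2.10) and the choice of $\mu$, its row and column sums are at most $1/2$. The matrices $M^\pm$ collect the remaining $\beta$-terms and the terms $\psi_l^\pm\circ T_1$. Their rows have Euclidean norm $\lesssim\zeta$, because the blocks are good.

Let $H$ consist of those $z$ that vanish at the deleted columns and are orthogonal to the first $\lfloor d/4\rfloor$ right singular vectors of both $M^\pm$. The matrix $(I-A)^{-1}$ is nonnegative and has norm at most $2$ on $\ell_\infty$ and on $\ell_2$. So each $z\in H$ satisfies

$$z=z'+z'',\qquad\theta\|z'\|_\infty\lesssim p(Tz),\qquad\theta|z''|\lesssim\zeta|z|. \tag{2.11}$$

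*Step 4: the upper estimate for $V,\Lambda_1>Q$.* Let $z\in H$. Lemma 2.3, (2.7), (2.9) and (2.11) give

$$\begin{aligned}\|T(z-z^0)\|&\lesssim w|z|/\sqrt s+\zeta|z|\lesssim\mathcal E(z),\\ \|T_1z^0\|&\lesssim V\|z'\|_\infty+|z''|\lesssim\mathcal E(z),\\ \|T_2z^0\|/Q&\lesssim\theta\|z\|_\infty+\zeta|z|\lesssim\mathcal E(z).\end{aligned}$$

Hence $\pi:=p(T_3z^0)$ satisfies $\pi/Q\lesssim\mathcal E(z)$. It remains to bound $\|T_3z^0\|/Q$.

Write $z^0=z^1+z^2$, where $z^1$ consists of the $\lceil Q^2\rceil$ entries of $z^0$ of largest modulus, and put $y^i=T_3z^i$. Apply (2.4) to the block coefficients of $(z^1,z^2)$ and $(0,z^2)$ with $j=2s$. Apply it also to those of $(0,z^1)$ with $j=2\lceil Q^2\rceil$, using $P_j\le\sqrt j$. The three error terms are bounded by a number

$$D'\lesssim Q\|z\|_\infty+(V+Q^2)\|z^2\|_\infty .$$

We obtain

$$2p(y^1)\le\pi+p(y^1-y^2)\le2\pi+\tfrac1{20}\|y^2\|+D',\qquad\|y^i\|\le2p(y^i)+2D'.$$

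Moreover, $p(y^2)\le\pi+\|y^1\|$. Together, these inequalities give $\|y^1\|+\|y^2\|\le C(\pi+D')$.

Finally, $\|z^2\|_\infty\le\|z'\|_\infty+|z''|/Q$. So (2.11) yields

$$D'/Q\lesssim\theta\|z\|_\infty+Q\theta\|z^2\|_\infty\lesssim\mathcal E(z).$$

This proves (2.6). ☐

We turn to lower bounds. Up to logarithms, part 1.) of the next theorem is due to Gluskin, Litvak and Tomczak-Jaegermann [6]; we include a short proof. Part 2.) goes below their threshold.

**Theorem 2.2.** *Under each of the following conditions there is an asymmetric norm $p$ on an $m$-dimensional space, positive outside $0$, with the stated property.*

1.) *If $1\le n\le m$, then $\kappa_n(p)\ge n/(20L\sqrt m)$.*

2.) *If $0<\varepsilon\le1/18$, $m\ge m_0(\varepsilon)$ and $m^{4/9+\varepsilon}\le n\le m$, then $\kappa_n(p)\ge m^{\varepsilon^2/200}$.*

We need two elementary observations.

**Lemma 2.5.** 1.) *Let $Z_1,\dots,Z_J$ be independent. Let the event $\mathcal B_i$ depend on $Z_i$, and let $\mathcal B_{ij}$ depend on $Z_i,Z_j$ for $j\ne i$. Suppose that, for all $i$,*

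$$\mathbb P(\mathcal B_i)+\sum_{j\ne i}\sup\mathbb P(\mathcal B_{ij}\mid Z_j)\le10^{-3}.$$

*Then, with probability at least $1-e^{-J}$, there is an $i$ for which none of the events $\mathcal B_i,\mathcal B_{ij}$ occurs.*

2.) *Let a $k\times k$ matrix have diagonal entries of modulus at least $\theta$ and rows of Euclidean norm at most $\Lambda$. Then at least $\theta^2k/(4\Lambda^2)$ of its singular values are at least $\theta/2$.*

*Proof.* 1.) Suppose that an event occurs for every $i$, and select one for each $i$. The selected pairs $(i,j)$ form a graph of outdegree at most one, which is $3$-colorable. So there is a set $S$ with $|S|\ge J/3$ whose selected events involve no second index in $S$. For fixed $S$, condition on the variables outside $S$. The probability is at most $10^{-J}$, and there are at most $2^J$ sets.

2.) The singular values sum to at least $\theta k$, and their squares sum to at most $\Lambda^2k$. Apply the Cauchy–Schwarz inequality. ☐

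*Proof of Theorem 2.2.* Adding $1/m$ times the norm (2.1) makes $p$ positive and turns a lower bound $\kappa$ into at least $\min\{\kappa,m\}/2$. So we may ignore positivity at the cost of a factor $2$.

1.) We may assume that $n\ge\sqrt m$. Let $g_1,\dots,g_{m^3}$ be independent standard Gaussian vectors, and put $p(y)=\max_i\langle g_i,y\rangle^+$. With probability $1-o(1)$, all $|g_j|\le2\sqrt m$.

Fix an orthogonal projection $P$ of rank $n$. By Lemma 2.5, except with probability $e^{-m^3}$, some $i$ satisfies

$$|Pg_i|^2\ge n/4,\qquad|\langle Pg_i,g_j\rangle|\le L|g_j|\quad\text{for all }j\ne i.$$

Then $p(Pg_i)\ge n/4$ and $p(-Pg_i)\le2L\sqrt m$. The projections have an $m^{-3}$-net of size $e^{Cm^2L}$. A union bound gives $\kappa_n(p)\ge n/(10L\sqrt m)$.

2.) We may assume that $n=\lceil m^{4/9+\varepsilon}\rceil$. Put

$$\Delta=m^{\varepsilon/12},\qquad N=\lceil m\Delta^5\rceil,\qquad\ell=\Delta^{13}N/n^2,\qquad\rho=\Delta^4/n,$$

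and define $r$ by $N^{1/r}=\Delta$. Thus $\ell\sim m^{1/9}\Delta^{-6}$ and $\Delta\le m^{1/216}$.

Make the following independent choices.

- For $\omega\le m^3$, the set $C_\omega\subseteq\{1,\dots,N\}$ contains each index with probability $\rho$.
- For $\omega\le m^3$ and $i\le m^2$, the vector $\gamma_{\omega,i}\in\mathbb R^N$ is standard Gaussian.
- $G$ is an $N\times m$ Gaussian matrix.

Put $f_{\omega,i}=\gamma_{\omega,i}1_{C_\omega}/(2\sqrt{\ell\rho N})$. We call $0$, the coordinate functionals $e_i$ and the $f_{\omega,i}$ *atoms*. With probability $1-o(1)$, all $|f_{\omega,i}|\le\ell^{-1/2}$ and $\|G\|\le3\sqrt N$.

Let $p_0$ be the maximum of the atoms, and put

$$p(y)=\max\Big\{p_0(y),\ \max_\omega\|y^+1_{C_\omega}\|_r\Big\}.$$

Then $p_0\le p\le\Delta p_0$. We restrict $p$ to $Y=G\mathbb R^m$. It suffices to consider $n$-dimensional subspaces $E\subseteq Y$ with $\operatorname{as}(p,E)\le\Delta$.

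*Step 1: a random polytope estimate in the spirit of [6].* We claim that, with probability $1-o(1)$, the following holds for all such $E$. Let $j\ge\Delta^5$, and let $T:\mathbb R^j\to E$ satisfy $|f\circ T|\le1$ for all atoms $f$. Then

$$\begin{aligned}|Ta|\ge\tau|a|\ \text{ for all }a\quad&\Longrightarrow\quad\tau j\le CL\Delta^6\sqrt N,\\ |(Ta)1_{C_\omega}|\ge\tau|a|\ \text{ for all }a\quad&\Longrightarrow\quad\tau j\le CL\Delta^6\sqrt{\ell\rho N}.\end{aligned} \tag{2.12}$$

By the Hahn–Banach theorem, the negative of each atom $f$ agrees on $E$ with $\Delta^2$ times a convex combination of atoms. Sample $t=\lfloor j/(L^2\Delta^4)\rfloor$ atoms from this combination (Maurey's argument). Some such sample has an average $\bar f$ with

$$|(f+\Delta^2\bar f)\circ T|\le\Delta^2/\sqrt t.$$

For the first implication, apply this to the $N_1=N$ atoms $e_i$. For the second, apply it to the $N_1=m^2$ atoms $f_{\omega,i}$. In both cases we obtain

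$$\|M\Gamma S+BT\|_{HS}^2\le N_1\Delta^4/t, \tag{2.13}$$

with the following matrices.

- In the first case, $\Gamma=G$, $T=GS$ and $B=0$. The rows of $M$ are $e_i+\Delta^2\bar e_i$.
- In the second case, $\Gamma$ has the rows $\gamma_{\omega,i}$, and $Sa=(Ta)1_{C_\omega}/(2\sqrt{\ell\rho N})$. The matrix $M$ contains the coefficients of the atoms $f_{\omega,i}$, and $B$ collects the other atoms.

In both cases $M$ has diagonal entries at least $1/2$ and rows of norm at most $2\Delta^2$. Moreover, $(M,B)$ belongs to a list of at most $m^{6tN_1}$ pairs that is independent of $\Gamma$.

Fix a pair with these properties. By Lemma 2.5, there is a subspace of dimension $N_2=\lfloor N_1/(100\Delta^4)\rfloor$, orthogonal to the range of $B$, on which $|M^\top v|\ge|v|/4$. So the left side of (2.13) is at least $\|\Gamma'S\|_{HS}^2/16$. Here $\Gamma'$ is a Gaussian matrix with $N_2$ rows and at most $N_2/4$ columns.

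The minimum of $\|\Gamma'O\|_{HS}$ over all isometries $O$ defined on $\mathbb R^j$ is a $1$-Lipschitz function of $\Gamma'$ with mean at least $\sqrt{jN_2}/2$. It is therefore at least $\sqrt{jN_2}/4$, except with probability $e^{-jN_2/32}$. This allows a union bound over the list and over $j$ and $\omega$. Comparison with (2.13) shows that the least singular value of $S$ is at most $CL\Delta^6/j$. This proves (2.12).

*Step 2: vectors with few large coordinates.* Let $|\cdot|_E$ be the Euclidean norm from (A) for $(E,\|\cdot\|_\infty)$.

Suppose that $|y|\ge\sqrt\ell\,|y|_E$ on a subspace of dimension at least $n/2$. Then $\sqrt\ell$ times a Euclidean isometry onto it contradicts the first part of (2.12). By simultaneous diagonalization, we therefore have $|y|\le\sqrt\ell\,|y|_E$ on a subspace of dimension at least $n/2$.

By (A), this subspace contains $\lfloor n/4\rfloor$ vectors $v_l$, orthonormal for $|\cdot|_E$, with

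$$\|v_l\|_\infty\ge1/2,\qquad|v_l|^2\le\ell,\qquad\sum_lf(v_l)^2\le1\ \text{ for all atoms }f.$$

Round their coordinates towards zero to multiples of $m^{-3}$, and call the results $\tilde v_l$.

Consider decreasing rearrangements. After a possible change of sign, there are powers of two $\lambda,h$ such that $\tilde v_l\ge\lambda$ on $h$ coordinates and $\|\tilde v_l\|_r\le L\lambda h^{1/r}$. It follows that

$$\lambda\ge1/(3L\Delta),\qquad h\le\ell\Delta^3.$$

At least $n/L^3$ of the vectors share the same pair $\lambda,h$.

Each coordinate belongs to at most $\lambda^{-2}$ of the corresponding $h$-element sets. Keep each vector with probability $\lambda^2/4$. With probability at least $1/2$, a kept set has at least half of its elements in no other kept set. Replacing $h$ by $\lceil h/2\rceil$, we obtain $k=\lceil n/\Delta^3\rceil$ vectors and disjoint sets $A_l$ with

$$|A_l|=h,\qquad\tilde v_l\ge\lambda\ \text{ on }A_l,\qquad\tfrac13\le\|\tilde v_l\|_r\le a:=2L\lambda h^{1/r}.$$

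Put $S_l=\{i\mid|\tilde v_l(i)|\ge1/\Delta\}$, so that $|S_l|\le\ell\Delta^2$. Call $C_\omega$ *light* if it meets at most $1/(\rho h)$ of these sets.

We claim that every $C_\omega$ is light. Each coordinate lies in at most $\Delta^2$ of the sets $S_l$. So a set $C_\omega$ that is not light contains distinct points $i_l\in S_l$ for at least $n/(\ell\Delta^9)$ indices $l$. Apply Lemma 2.5 to the matrix $(v_l(i_{l'}))_{l',l}$. It gives a map $T$ as in the second part of (2.12) with

$$j\ge n/(4\ell\Delta^{11}),\qquad\tau=1/(2\Delta).$$

Thus $\tau j\ge cm^{1/3}\Delta^6$, whereas (2.12) gives $\tau j\le CLm^{1/3}\Delta^{3/2}$. This contradiction proves the claim.

*Step 3: an asymmetric vector.* There are at most $e^{m^2}$ configurations $(\tilde v_l,A_l,\lambda,h)$ with the above deterministic properties, including $\sum_l\tilde v_l(i)^2\le1$ for all $i$. Fix one of them.

For given $\omega$, let $\chi_l$ be the indicator of $C_\omega\cap A_l\ne\emptyset$, and put

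$$y_\omega=\sum_l\chi_l\tilde v_l.$$

The $\chi_l$ are independent, $\mathbb E\chi_l\le\rho h$, and $\rho h\sqrt{2k}\le m^{-1/9}$. Hence $\mathbb E\sum_l\chi_l|f(\tilde v_l)|\le m^{-1/9}$ for each fixed $f$ with $\sum_lf(\tilde v_l)^2\le2$. Consider the following properties.

- **(a)** $y_\omega\ge\lambda/2$ on at least $\Delta h/2$ points of $C_\omega$. The number of points of $C_\omega$ in $\bigcup A_l$ is binomial with mean at least $\Delta h$. At each such point, the other summands exceed $\lambda/2$ in total modulus with conditional probability $o(1)$.
- **(b)** $C_\omega\cap S_l\subseteq A_l$ whenever $\chi_l=1$. This fails with probability at most $k\cdot\rho h\cdot\rho\ell\Delta^2=o(1)$.
- **(c)** $\sum_{l:\,i\notin S_l}\chi_l|\tilde v_l(i)|\le L^2/\Delta$ for all $i$.
- **(d)** Each light $C_{\omega'}$ with $\omega'\ne\omega$ meets at most $L^2$ sets $S_l$ with $\chi_l=1$.
- **(e)** $|f(y_\omega)|\le L^2$ for each atom $f$ with $\sum_lf(\tilde v_l)^2\le2$.

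By Chernoff's inequality, each single condition in (c), (d) and (e) fails with probability at most $e^{-cL^2}$, conditionally on the data with indices other than $\omega$. The only exception is formed by the atoms $f_{\omega,i}$. Given $C_\omega$, their values at $y_\omega$ are centered Gaussian. Their variance is at most $1$ once $\|y_\omega\|_\infty\le L^2$ and $|C_\omega|\le2\rho N$, so the same bound applies.

Lemma 2.5 with $Z_\omega=(C_\omega,(\gamma_{\omega,i})_i)$ shows that some $\omega$ satisfies (a)–(e), except with probability $e^{-m^3}$. So this holds for all configurations at once with probability $1-o(1)$.

For the configuration from Step 2, property (a) gives

$$p(y_\omega)\ge\tfrac\lambda2(\Delta h/2)^{1/r}\ge a\Delta^{1/r}/(8L).$$

Now consider $-y_\omega$. By (c), the small entries of the summands contribute at most $L^2$ to any $\ell_r$-norm. By (d), the large entries contribute at most $L^2a$ on $C_{\omega'}$ for $\omega'\ne\omega$. By (b), they are nonpositive on $C_\omega$. Together with (e), this gives $p(-y_\omega)\le4L^2a$.

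The vector $y_\omega$ is within Euclidean distance $1/m$ of $E$, and $p$ is $1$-Lipschitz. Therefore

$$\operatorname{as}(p,E)\ge c\Delta^{1/r}/L^3\ge2m^{\varepsilon^2/200}.\qquad☐$$

**Corollary 2.1.** *For $m^{3/5}\le n\le m/L^C$, we have $n/\sqrt m\lesssim\kappa(n,m)\lesssim n/\sqrt m$. The supremum of all $\alpha<1$ for which $\kappa(\lfloor m^\alpha\rfloor,m)$ is bounded by a power of $\log m$ lies in $[1/3,4/9]$.*

## 3. SUPEREFFICIENCY IN VECTOR OPTIMIZATION

We return to problem (1.1) at an interior point of $A$. From now on, $\|\cdot\|$ is the given norm of $Y$.

**Definition 3.1.** Let $K\subseteq Y$ be a closed, convex and pointed cone.

1.) The *normality constant* of $K$ is

$$c_K:=\sup\{\|y\|\mid d_K(y)\le1,\ d_{-K}(y)\le1\}.$$

2.) (see [3, 16]) A point $z\in M\subseteq Y$ is *superefficient with constant* $\tau$ if

$$\|v-z\|\le\tau\,d_{-K}(v-z)\quad\text{for all }v\in M.$$

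Thus $\tau$ bounds the ratio of the total change of the objective to its deterioration.

**Theorem 3.1.** *Let $K$ be a closed, convex and pointed cone in an $m$-dimensional normed space $Y$. Let $1\le n\le m/L^C$ and $\tau=c_KL^C\varphi(n,m)$, with $C$ as in Theorem 2.1. Then $Y$ has an $n$-dimensional subspace $E$ with the following properties.*

1.) *Each point of $E$ is superefficient in $E$ with constant $\tau$.*

2.) *Let $f:X\to Y$ be differentiable at $x$, and let $f'(x)$ be injective with range in $E$. Then $d_{-K}(f(\cdot)-f(x))$ has a sharp minimum at $x$. Moreover, $f(x)$ is superefficient with constant $2\tau$ in the image of some neighborhood of $x$.*

*Proof.* Apply Theorem 2.1 to $p=d_{-K}$. For $y\in E$, we get

$$\|y\|\le c_K\max\{p(y),p(-y)\}\le\tau p(y),$$

which is 1.). For 2.), put $y=f'(x)(v-x)$. Then $\|y\|\ge a\|v-x\|$ for some $a>0$, and $f(v)-f(x)=y+o(\|y\|)$. Both claims follow because $p$ is $1$-Lipschitz. ☐

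The lower bounds persist for cones with the smallest possible normality constant.

**Theorem 3.2.** *Let $p$ be an asymmetric norm on an $m$-dimensional space $Y$, and let $1\le n\le m$. There are a norm on $Y\times\mathbb R$ and a closed, convex and pointed cone $K$ with $c_K=1$ such that the following holds.*

*Let $\dim X\ge n+1$, and let $f:X\to Y\times\mathbb R$ have an injective derivative at $x$. If $f(x)$ is superefficient with constant $\tau$ in the image of a neighborhood of $x$, then $\tau\ge\kappa_n(p)$.*

*Proof.* Put $P(y,t)=p(y)+t$ and define

$$\|z\|=\max\{P(z),P(-z)\},\qquad K=\{z\mid P(-z)\le0\}.$$

This is a norm, and $K$ is closed, convex and pointed. Sublinearity gives $d_{-K}\ge P^+$, and subtracting $(0,P(z)^+)$ from $z$ gives equality. Hence $c_K=1$.

Differentiating the inequality in Definition 3.1 yields $\|z\|\le\tau P(z)^+$ on $f'(x)X$. This subspace meets $Y\times\{0\}$ in dimension at least $n$. On the intersection, $p(-y)\le\tau p(y)$. ☐

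## 4. THE CONCLUSION

We studied how well conditioned a sharp minimum can be when the outer convex function, or the ordering cone, is prescribed in dimension $m$. Up to $m^{1/3}$ variables can always be accommodated with polylogarithmic constants, relative to $c_K$ in the case of cones. For some functions and cones, $m^{4/9+\varepsilon}$ variables already force a power of $m$. For $m^{3/5}\le n\le m/(\log m)^C$, the optimal worst-case constant is $n/\sqrt m$ up to logarithmic factors. We have not determined the order of $\kappa(n,m)$ between $m^{1/3}$ and $m^{3/5}$, nor the exact position of the threshold in $[1/3,4/9]$.
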